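# Tight Lower Bounds for the Online Weighted Set Multi-cover Problem with a Coverage Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *online weighted set multi-cover problem* there are $m$ weighted sets on $n$ elements, and each arriving element $e$ must be covered by $r_e$ chosen sets. Chen et al. gave a fractional algorithm with competitive ratio $2(1+\ln m)$ and a randomized algorithm with ratio $8(1+\ln m)\ln n$. We ask how far these ratios can be lowered, even when the offline solution must cover each arriving element $r_e+g$ times.

If every element lies in at most $r_e+k$ sets, $1\le g<k$, and requirements are unrestricted, the best fractional ratio is exactly $\frac{k}{k-g}\ln\frac kg$. For randomized algorithms, suppose that $\ln m$ and $\ln n$ are polynomially related and $g\ge0$ is at most polylogarithmic, and put $\lambda=\ln n/(g+1)$. The best ratio is then $(1+o(1))\frac{\lambda}{1-e^{-\lambda}}\ln m$ for unrestricted requirements and $(1+o(1))\lambda\ln m$ when all $r_e=1$. We also determine it for every intermediate bound on the requirements. In particular, in this range the constant 8 can be lowered to 1 and no further. The lower bounds hold for unit costs, a known set system and unlimited computation.

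## 1 Introduction

An instance of *weighted set multi-cover* consists of a ground set $\mathcal U$ with $n$ elements, an indexed family $\mathcal S$ of $m$ subsets with costs $c(S)>0$, and an integer requirement $1\le r_e\le R$ for each element. A set can be chosen only once. The instance has *slack* at most $k$ if every element $e$ lies in at most $r_e+k$ sets.

In the *online* problem the instance is known, and an oblivious adversary presents some of the elements, each at most once. When $e$ arrives, the algorithm must extend its collection so that $r_e$ chosen sets contain $e$. A *fractional* algorithm instead keeps nondecreasing values $x_S\in[0,1]$, ensures $\sum_{S\ni e}x_S\ge r_e$, and pays $\sum_S c(S)x_S$.

We measure performance with a *coverage gap*, an integer $g\ge0$. Let $OPT_g$ be the least cost of a subfamily that covers every presented element $r_e+g$ times. Only inputs for which such a subfamily exists are allowed. An algorithm is *$\rho$-competitive with gap $g$* if its expected cost is at most $\rho\cdot OPT_g+\alpha$, where the constant $\alpha$ depends on neither the set system nor the input. The case $g=0$ is the usual competitive ratio, and a lower bound for any gap also applies to it. A positive gap amounts to letting the online algorithm fall $g$ short of each demand. It is the analogue of giving an online paging algorithm a larger cache [20].

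For online set cover, Alon et al. [2] gave an $O(\log m\log n)$-competitive algorithm and a deterministic lower bound of $\Omega\big(\frac{\log m\log n}{\log\log m+\log\log n}\big)$. Korman [14] proved $\Omega(\log m\log n)$ for polynomial-time randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For randomized algorithms with unlimited computation, Doron-Arad and Naor [8] proved $\Omega(\sqrt m)$ when $n$ is exponential in $m$. Levin [16] then extended the bound of [2] to such algorithms for $\log^2n\le m\le2^n$. The exact fractional ratio is known for vertex cover, under edge arrivals [18] and under vertex arrivals [17].

Online multi-cover was studied by Berman and DasGupta [5], who also gave deterministic lower bounds, and by Kuhnle et al. [15]. Alon, Azar and Gutner [3] allowed the algorithm to fall short by an $\varepsilon$ fraction of each demand and obtained a deterministic ratio of $O(\log m\log n)$. Using the primal-dual method [4, 6], Chen et al. [7] obtained the ratios $2(1+\ln m)$ and $8(1+\ln m)\ln n$ for the weighted problem, assuming $R=O(n)$.

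In this paper we find the limits of both results of [7] as functions of the gap. Section 2 shows that the best fractional ratio for slack $k$, gap $1\le g<k$ and unrestricted requirements is exactly $\frac k{k-g}\ln\frac kg$. Section 3 determines the best randomized ratio up to a factor $1+o(1)$ for every $R$, when $\ln m$ and $\ln n$ are polynomially related and $g$ is at most polylogarithmic. With $\lambda=\ln n/(g+1)$, it rises from $\lambda\ln m$ at $R=1$ to
$$\frac{\lambda}{1-e^{-\lambda}}\,\ln m,$$
which is reached at a polylogarithmic $R$. Thus multiple coverage is strictly harder than single coverage when $g=\Theta(\ln n)$, by a factor $e/(e-1)$ when $g\sim\ln n$. At $g=0$, and within our narrower range of parameters, the result removes the $\log\log$ loss in [16] and identifies the leading constant. Our algorithms are standard ones with tuned parameters. The contribution is the matching lower bounds.

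## 2 The Exact Ratio of Fractional Algorithms

Let $e$ range over the presented elements. The linear relaxation of $OPT_g$ is
$$\min\ \sum_S c(S)x_S\quad\text{subject to}\quad\sum_{S\ni e}x_S\ge r_e+g,\quad 0\le x_S\le1,$$
and its dual is
$$\max\ \sum_e(r_e+g)y_e-\sum_Sz_S\quad\text{subject to}\quad\sum_{e\in S}y_e-z_S\le c(S),\quad y,z\ge0 .$$
We use the multiplicative update of [6] with a parameter $\eta>0$. All variables start at 0.

> When $e$ arrives, while $\sum_{S\ni e}x_S<r_e$:
> 1. Raise $y_e$ at rate 1.
> 2. For each $S\ni e$ with $x_S<1$, raise $x_S$ at rate $(x_S+\eta)/c(S)$.
> 3. For each $S\ni e$ with $x_S=1$, raise $z_S$ at rate 1.

**Algorithm 2.1:** The fractional algorithm.

The lower bound merges subinstances at random along a tree, as Lu, Xiao and Fang [17] do for integral vertex cover. It makes the algorithm pay for the running maximum of a martingale, the quantity that Kesselheim et al. [13] use for upper bounds. We also need the following theorem.

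**Fact A** (Wang and Wang [19]). *Let $d\ge2$. Suppose that a distribution on $[a,b]$ has either a nondecreasing density and mean at most $b-\frac{b-a}d$, or a nonincreasing density and mean at least $a+\frac{b-a}d$. Then there are $d$ random variables, each with this distribution, whose sum is constant.*

**Theorem 1.** *Let $1\le g<k$. On instances with slack at most $k$ and unrestricted requirements, the best competitive ratio of a fractional algorithm with gap $g$ is $\frac k{k-g}\ln\frac kg$. The lower bound holds for unit costs and for randomized algorithms.*

*Proof.* We establish three claims.

(1) For every $g\ge0$, Algorithm 2.1 pays at most $\max\big\{1+\eta,\frac{1+(k+1)\eta}{g+1}\big\}\ln(1+1/\eta)\cdot OPT_g$.

(2) If some algorithm is $\rho$-competitive for unit costs, then there is a nondecreasing $F:[0,1]\to[0,1]$ such that $F(1)+\int_0^1F(a)a^{-2}\,da\le\rho$ and, for all $d>k$ and $a_1,\dots,a_d\in[0,1]$,
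$$\sum_i a_i\ge d-k+g\ \Longrightarrow\ \sum_iF(a_i)\ge d-k.\tag{2.1}$$

(3) Every nondecreasing $F:[0,1]\to[0,1]$ satisfying (2.1) has $F(1)+\int_0^1F(a)a^{-2}\,da\ge\frac k{k-g}\ln\frac kg$.

For $\eta=g/(k-g)$, both terms of the maximum in claim (1) equal $k/(k-g)$, and $1+1/\eta=k/g$. So the claims imply the theorem.

**Proof of claim (1).** The update keeps
$$\sum_{e\in S}y_e-z_S=c(S)\ln(1+x_S/\eta).$$
Hence $(y,z)/\ln(1+1/\eta)$ is dual feasible.

Suppose that $y_e$ is rising and that $j$ sets containing $e$ have $x_S=1$. Put $s=r_e-j\ge1$. The dual objective grows at rate $s+g$. There are at most $s+k$ other sets containing $e$, and their values sum to less than $s$. So the primal cost grows at rate at most $s+(s+k)\eta$. The quotient of these two rates is monotone in $s$, and its values at $s=1$ and $s\to\infty$ are the two terms of the maximum. Weak duality gives the claim.

**Proof of claim (2).** Replacing each $x_S$ by its expectation, we may assume that the algorithm is deterministic. Fix integers $q>k$ and $L\ge2$, and put $T=L^2$. The adversary maintains $q$ offline solutions. Each set has a *label*, the subset of $[q]$ that lists the solutions using it.

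*The set system.* Let $\Sigma$ consist of the $b=q(q-1)$ maps $[q]\to[q]$ that move exactly one point. Take a complete $b$-ary tree of height $T$, with $N=b^T$ leaves at height 0. A *bundle* consists of $q$ unit-cost sets that always share a label.

Attach to every leaf one bundle with label $[q]$. Attach to every node of height $s\ge1$, for each $v\in[q]$, exactly $b^s$ bundles with initial label $\{v\}$. Thus $qN$ bundles are attached at each height $s\ge1$. A bundle is *under* a node if it is attached to that node or to a descendant.

For every subfamily $\mathcal D$ with $k<|\mathcal D|\le q$, create an element $e_{\mathcal D}$ that lies exactly in the members of $\mathcal D$ and has requirement $|\mathcal D|-k$.

*The input.* In round $t=1,\dots,T$, do the following at each node $B$ of height $t$.

1. Independently choose a uniform bijection between the children of $B$ and $\Sigma$. Under the child matched to $\sigma$, replace every label $A$ by $\sigma^{-1}(A)$.
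2. In a fixed order, present every new $e_{\mathcal D}$ such that $\mathcal D$ is under $B$ and each $v\in[q]$ lies in the labels of at least $|\mathcal D|-k+g$ members of $\mathcal D$.

If $|A|=j$ and $\sigma\in\Sigma$ is uniform, then $|\sigma^{-1}(A)|$ equals $j+1$ or $j-1$ with probability $j(q-j)/b$ each, and otherwise equals $j$. So the size of a label is a lazy symmetric walk absorbed at 0 and $q$, the Moran chain of population genetics.

*Bounding the optimum.* After $e_{\mathcal D}$ is presented, all labels in $\mathcal D$ are transformed by the same maps. The condition in step 2 therefore persists. At the end, for each $v$, the sets whose labels contain $v$ form a feasible solution for $OPT_g$. Expected label sizes do not change, so averaging over $v$ gives
$$\mathbb E[OPT_g]\le qN(T+1).\tag{2.2}$$

*Extracting a function.* Let $x_t(\beta)$ be the average of $x_S$ over a bundle $\beta$ after round $t$. For a node $B$ of height $t$ and $A\subseteq[q]$, let $\phi_B(A)$ be the least $x_t(\beta)$ among bundles under $B$ whose label after round $t$ contains $A$. The leaf bundles ensure that this is defined. Let $f_t(j)$ be the expectation of $\phi_B(A)$ over the input, a uniform node $B$ of height $t$, and a uniform $j$-subset $A$, all independent.

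The function $f_t$ is nondecreasing with values in $[0,1]$. We show that for $k<d\le q$ and $j_1,\dots,j_d\in\{0,\dots,q\}$,
$$\sum_ij_i\ge(d-k+g)q\ \Longrightarrow\ \sum_if_t(j_i)\ge d-k.\tag{2.3}$$

Lay arcs of lengths $j_1,\dots,j_d$ end to end around a cycle of $q$ points, and permute the points uniformly. This gives sets $A_i$, each a uniform $j_i$-subset, that cover every point at least $d-k+g$ times. Let $\beta_i$ attain $\phi_B(A_i)$. For a shift $s$, take set number $i+s\pmod q$ from $\beta_i$. These $d$ sets are distinct even if some bundles coincide, and their element has been presented by the end of round $t$. Their values therefore sum to at least $d-k$. Averaging over $s$ gives $\sum_i\phi_B(A_i)\ge d-k$, and taking expectations gives (2.3).

*Bounding the online cost.* Choose $\beta$ uniformly among the bundles attached at height $s\ge1$. For $t\ge s$, let $J_t$ be the size of its label after round $t$. We show that
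$$\mathbb E[x_T(\beta)\mid J_s,\dots,J_T]\ge f_t(J_t)\qquad(s\le t\le T).\tag{2.4}$$

Let $\mathcal H$ be the bijections of the first $t$ rounds, and let $B$ be the node of height $t$ that $\beta$ is under. Given $(\mathcal H,B)$, we can sample $\beta$ by descending through uniform children to height $s$ and choosing a uniform bundle attached there. The maps met on the way are independent and uniform in $\Sigma$, and the initial label is an independent uniform singleton.

Hence the label sequence of $\beta$ up to round $t$ is independent of $(\mathcal H,B)$, and its law is invariant under permutations of $[q]$. Given $J_s,\dots,J_t$, the current label $A$ is thus a uniform $J_t$-subset independent of $(\mathcal H,B)$. Since $x_t(\beta)\ge\phi_B(A)$, we get
$$\mathbb E[x_t(\beta)\mid J_s,\dots,J_t]\ge f_t(J_t).$$
Given $(\mathcal H,\beta)$, the law of the later sizes depends only on $J_t$. Conditioning on them therefore leaves this expectation unchanged. As $x_T\ge x_t$, (2.4) follows.

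Let $\bar f=\frac1T\sum_{t=1}^Tf_t$. Run the walk from 1 for $L$ steps, and let $M_L$ be its maximum, first attained at step $i^*\in\{0,\dots,L\}$. By (2.4), the expected online cost is at least
$$q^2N\,\mathbb E\sum_{s=1}^{T-L}f_{s+i^*}(M_L)\ \ge\ q^2N\big(T\,\mathbb E\bar f(M_L)-L\big).$$
Together with (2.2), this gives
$$q\,\mathbb E\bar f(M_L)\le\rho\Big(1+\frac1T\Big)+\frac qL+\frac{\alpha}{qNT}.$$

*Taking limits.* Let $L\to\infty$ along a subsequence on which $\bar f$ converges, say to $f^{(q)}$. This function is nondecreasing and satisfies (2.3). By gambler's ruin, the walk ever reaches $j$ with probability $1/j$. Therefore
$$f^{(q)}(q)+\sum_{j=1}^{q-1}\frac{q\,f^{(q)}(j)}{j(j+1)}\le\rho .$$

Put $F_q(a)=f^{(q)}(\lceil aq\rceil)$. By Helly's selection theorem, a subsequence converges at every point to a nondecreasing $F$, and (2.3) gives (2.1). The sum above equals
$$\int_0^{1-1/q}F_q(a)\,\frac{q^2}{\lceil aq\rceil(\lceil aq\rceil+1)}\,da .$$
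The fraction tends to $a^{-2}$, so Fatou's lemma proves the claim.

**Proof of claim (3).** Taking all $a_i=1$ and $d\to\infty$ in (2.1) shows that $F(1)=1$. Put $\theta=g/k$ and $G(u)=1-F(1-(1-\theta)u)$ for $u\in[0,1]$. By (2.1), we have $\sum_iG(u_i)\le k$ whenever $d>k$ and $u_1+\dots+u_d=k$.

Call a nonnegative function $p$ on $[0,1]$ *good* if $\int(G(u)-u)p(u)\,du\le0$. Nonnegative mixtures of good functions are good. A density with mean $k/d$ to which Fact A applies, with $d>k$, is also good. Write $\pi_{[a,b]}$ for the uniform density on $[a,b]$, and put $v_0=\frac{k-1}{k+1}$.

*First, $\pi_{[v,1]}$ is good for $0\le v\le v_0$.* Its mean $\mu=(1+v)/2$ is at most $k/(k+1)$, so $d=\lfloor k/\mu\rfloor\ge k+1$. Write $\mu=\gamma\frac kd+(1-\gamma)\frac k{d+1}$ with $0<\gamma\le1$, and put
$$w=1-\gamma(1-v),\qquad\tau=\frac k{d(d+1)(1-\mu)}.$$
Since $1-\mu\ge1-k/d\ge1/d$, we have $\tau<1$. Then $\pi_{[v,1]}=\gamma p_1+(1-\gamma)p_2$, where
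$$p_1=(1-\tau)\pi_{[v,1]}+\tau\pi_{[w,1]},\qquad p_2=(1-\tau)\pi_{[v,1]}+\tau\pi_{[v,w]}.$$
If $\gamma=1$, we omit $p_2$, and $p_1$ has mean $k/d$. Otherwise the two means differ by $\tau(1-\mu)=\frac k{d(d+1)}$, so they are $k/d$ and $k/(d+1)$.

On $[v,1]$, the density $p_1$ is nondecreasing, and Fact A applies with $d$ variables because $k\le d-1+v$. The density $p_2$ is nonincreasing, and Fact A applies with $d+1$ variables because $dv+1\le2k-d+1\le k$. So both are good.

*Second, every continuous, strictly increasing density $p$ with mean at most $k/(k+1)$ is good.* Put $p_-(u)=p(\min\{u,v_0\})$ and $p_+=p-p_-$. The function $p_-$ is a nonnegative mixture of densities $\pi_{[v,1]}$ with $v\le v_0$, so it is good. The function $p_+$ is such a mixture with $v\ge v_0$, so its normalized mean is at least $k/(k+1)$. Hence for some $s\in[0,1]$, the nondecreasing function $p_++sp_-$ has normalized mean exactly $k/(k+1)$. It is good by Fact A on $[0,1]$ with $k+1$ variables. Adding $(1-s)p_-$ shows that $p$ is good.

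Finally, let $a$ have density $\frac\theta{1-\theta}a^{-2}$ on $[\theta,1]$. Then $U=(1-a)/(1-\theta)$ has a continuous, strictly increasing density on $[0,1]$. Using $\ln(1/\theta)\ge2(1-\theta)/(1+\theta)$ and $g\ge1$, we get
$$\mathbb E[1-U]=\frac\theta{1-\theta}\Big(\frac{\ln(1/\theta)}{1-\theta}-1\Big)\ge\frac\theta{1+\theta}\ge\frac1{k+1}.$$
So the density of $U$ is good, that is, $\mathbb E F(a)\ge\mathbb E[1-U]$. Thus
$$F(1)+\int_\theta^1\frac{F(a)}{a^2}\,da\ge\frac{\ln(1/\theta)}{1-\theta}=\frac k{k-g}\ln\frac kg.\qquad\square$$

## 3 The Asymptotically Exact Ratio of Randomized Algorithms

Let $m,n\ge3$. For $0\le u\le v$, put $I(u,v)=v-u+u\ln(u/v)$, with $I(0,v)=v$. Let $V(u)$ be the unique $v>u$ with $I(u,v)=\ln n$. The optimal ratio will be $(1+o(1))\kappa\ln m$, where the following maximum is over real $u$:
$$\kappa=\max_{0\le u\le R-1}\frac{V(u)}{u+g+1}.$$

We first evaluate $\kappa$. Since $I(u,v)=\sup_{s>0}\{v(1-e^{-s})-su\}$, we have
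$$V(u)=\inf_{s>0}\frac{\ln n+su}{1-e^{-s}}.$$
Hence $V$ is concave, and
$$u+\ln n\le V(u)\le2(u+\ln n).\tag{3.1}$$

Taking $s=\lambda=\ln n/(g+1)$ gives $V(u)/(u+g+1)\le\lambda/(1-e^{-\lambda})$. Equality holds at $u^*=\ln n/(e^\lambda-1-\lambda)$, where $V(u^*)=e^\lambda u^*$. By concavity, the superlevel sets of the quotient are intervals, so it is nondecreasing on $[0,u^*]$. The maximum is therefore attained at $u_0=\min\{R-1,u^*\}$. In particular,
$$\kappa=\lambda\ \text{ if }R=1,\qquad\kappa=\frac\lambda{1-e^{-\lambda}}\ \text{ if }R\ge u^*+1.$$
Note that $u^*\le2(g+1)^2/\ln n$, and that for $g=0$ we have $\kappa=(1+o(1))\ln n$ for every $R$.

The upper bound uses threshold rounding, as in [6, 7], with a repair step that makes the output always feasible.

> Draw independent uniform thresholds $\xi_S\in(0,1]$. When $e$ arrives:
> 1. Run Algorithm 2.1 on $e$ with requirement $r_e+g$ and $\eta=1/(m\ln m)$.
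> 2. Choose every set $S$ with $\xi_S\le\kappa x_S$.
> 3. If $e$ is still covered fewer than $r_e$ times, choose the $r_e$ cheapest sets containing it.

**Algorithm 3.1:** The randomized algorithm.

**Theorem 2.** *For arbitrary positive costs, Algorithm 3.1 has competitive ratio at most $\kappa\big(1+(1+\frac1{\ln m})\ln(1+m\ln m)\big)$ with gap $g$. This is $(1+o(1))\kappa\ln m$ as $m\to\infty$.*

*Proof.* Apply claim (1) of Theorem 1 to the requirements $r_e+g$, with gap 0 and $k=m-1$. It shows that step 2 has expected cost at most $\kappa(1+\frac1{\ln m})\ln(1+m\ln m)\,OPT_g$.

Suppose that after step 1, exactly $j$ sets containing $e$ have $\kappa x_S\ge1$. If $j\ge r_e$, no repair is needed. Otherwise put $u=r_e-j-1$. The number of other sets containing $e$ that pass their thresholds is a sum of independent indicators, with mean at least $\kappa(u+g+1)\ge V(u)$. By the Chernoff bound, it is at most $u$ with probability at most $e^{-I(u,V(u))}=1/n$.

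So the expected number of repairs is at most 1. A repair costs at most $\frac{r_e}{r_e+g}OPT_g$. This is at most $\kappa\,OPT_g$, because $r_e\le V(r_e-1)$ by (3.1). $\square$

The lower bound combines a covering gadget with online elimination of sets, as in Korman's reduction [14]. The gadget is a multi-cover version of Feige's partition system [10]. In place of computational hardness we use the two-server private information retrieval scheme of Dvir and Gopi [9], in a simplified form along the lines of [1, 11]. It lets one offline solution pass many successive tests that the online algorithm cannot anticipate, while enlarging the set system very little. The scheme rests on the following theorem.

**Fact B** (Grolmusz [12]; see [9] for this form). *For every $T$ there are vectors $\mathbf u_1,\mathbf v_1,\dots,\mathbf u_T,\mathbf v_T\in\mathbb Z_6^D$, where $D=T^{o(1)}$ as $T\to\infty$, such that $\langle\mathbf u_t,\mathbf v_t\rangle=0$ and $\langle\mathbf u_s,\mathbf v_t\rangle\in\{1,3,4\}$ for $s\ne t$.*

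**Theorem 3.** *Fix $C\ge1$. Let $n\to\infty$, with $(\ln n)^{1/C}\le\ln m\le(\ln n)^C$, $0\le g\le(\ln n)^C$ and $R\ge1$. There is a unit-cost set system with at most $m$ sets, at most $n$ elements and a common requirement $r\le R$, on which every randomized algorithm has competitive ratio at least $(1-o(1))\kappa\ln m$ with gap $g$.*

*Proof.* Fix $0<\varepsilon<1/2$, put $b=\lceil3/\varepsilon\rceil$, and fix a power of two $\ell=2^p\ge1+2/\varepsilon$. Asymptotic notation may depend on $C$ and $\varepsilon$. Define
$$\tau=\frac{u_0}{V(u_0)},\quad\nu=\lfloor(1-\varepsilon)V(u_0)\rfloor,\quad u=\lfloor\tau\nu\rfloor,\quad r=u+1,\quad h=r+g,\quad\mu=\ell\nu.$$
Since $u\le u_0$ and $V(u_0)\ge\ln n$, we have $r\le R$ and
$$\nu/h\ge(1-\varepsilon-o(1))\,\kappa.\tag{3.2}$$

The input will have $P=\lfloor(1-\varepsilon)(b-1)\ln m\rfloor$ epochs of $\mu$ rounds each, so $T=\mu P$ rounds in all. Put $W=\lceil b\ln P\rceil$, and let $\mathbb F$ be the smallest field of characteristic 3 with at least $\mu^2/\varepsilon$ elements. By (3.1) and the bound on $u^*$, the numbers $h,\mu,T,|\mathbb F|$ and $b^W$ are all $(\ln n)^{O(1)}$.

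We use three claims.

(1) There are a set $X$ of *blocks* and an alphabet $\Gamma$, both of size at most $\exp((\ln n)^{o(1)})$, with symbols $E_x(z)\in\Gamma$ for $x\in X$ and $z=(z_1,\dots,z_T)\in(\mathbb F^p)^T$. For each $t\le T$ there are a partition of $X$ into *groups* of size $\ell$ and a map $\Lambda_t:X\times\Gamma\times\mathbb F^p\to\mathbb F^p$ such that:

- (a) for every $z$, the value $\Lambda_t(x,E_x(z),z_t)$ is the same for all $x$ in a group;
- (b) for distinct $x,x'$ in a group, any $\gamma,\gamma'\in\Gamma$, and uniform $\zeta\in\mathbb F^p$, we have $\Pr[\Lambda_t(x,\gamma,\zeta)=\Lambda_t(x',\gamma',\zeta)]\le1/|\mathbb F|$.

(2) Put $Y=[h]\times\mathbb F^p$. A *configuration* is a multiset of at most $\mu$ pairs $(y,i)\in Y\times[\ell]$ in which no $y$ occurs with two different $i$. A map $\psi:Y\to[\ell]$ *hits* $(y,i)$ if $\psi(y)=i$. There is a family $\Psi$ of at most $n^{1-\varepsilon^2+o(1)}$ maps such that, for every configuration, some $\psi\in\Psi$ hits fewer than $r$ of its pairs, counted with multiplicity.

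(3) There is $\Omega\subseteq[b]^P$ with $|\Omega|\le\lceil m^{1-\varepsilon/2}\rceil$ such that every $\omega\in[b]^P$ differs in all coordinates from some $w\in\Omega$.

**Proof of claim (1).** Take the vectors of Fact B. By appending a coordinate, assume that every $\mathbf u_t$ ends in 0 and every $\mathbf v_t$ ends in 1. We reduce these vectors modulo 2 or 3 as needed.

First let $p=1$. Put $X=\mathbb Z_2^D$, $\Gamma=\mathbb F\times\mathbb F^D$ and $\chi_s(x)=(-1)^{\langle\mathbf u_s,x\rangle}$. Define
$$E_x(z)=\sum_sz_s\chi_s(x)\,(1,\mathbf u_s),\qquad f_t(\gamma_0,\gamma_1)=\gamma_0-\langle\gamma_1,\mathbf v_t\rangle .$$
The groups for $t$ are the pairs $\{x,x+\mathbf v_t\}$. We have
$$f_t(E_x(z))+f_t(E_{x+\mathbf v_t}(z))=\sum_sz_s\chi_s(x)\big(1+(-1)^{\langle\mathbf u_s,\mathbf v_t\rangle}\big)\big(1-\langle\mathbf u_s,\mathbf v_t\rangle\big)=2\chi_t(x)z_t .$$
Indeed, the first bracket vanishes for inner products 1 and 3, and the second vanishes for 4.

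Let $\Lambda_t(x,\gamma,\zeta)$ be $f_t(\gamma)$ if $x$ ends in 0, and $2\chi_t(x)\zeta-f_t(\gamma)$ if $x$ ends in 1. The identity gives (a). The two blocks of a group end differently, so exactly one $\zeta$ gives equality in (b).

For general $p$, take the product of $p$ copies, with products of pairs as groups. Property (a) holds in each coordinate, and (b) follows from any coordinate in which $x$ and $x'$ differ. The size bounds hold because $D=(\ln n)^{o(1)}$.

**Proof of claim (2).** Fix a configuration and choose $\psi$ uniformly. Its distinct pairs are hit independently, each with probability $1/\ell$. Add independent dummy trials of multiplicity 0 so that there are exactly $\mu$ trials. Given that exactly $u$ trials succeed, the expected multiplicity hit is at most $u=r-1$. By Markov's inequality it is below $r$ with conditional probability at least $1/r$.

The standard entropy bound for binomial probabilities now shows that $\psi$ works with probability at least
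$$\frac1r\Pr[\mathrm{Bin}(\mu,1/\ell)=u]\ge\frac{e^{-K}}{r(\mu+1)}=:\delta,\qquad K=u\ln\frac u\nu+(\mu-u)\ln\frac{\mu-u}{\mu-\nu}.$$
Using $\ln(1+s)\le s$, and $I(u,\nu)\ge(\nu-u)^2/(2\nu)$ for $u\le\nu$, we get
$$K\le I(u,\nu)+\frac{(\nu-u)^2}{(\ell-1)\nu}\le(1+\varepsilon)I(u,\nu).$$

By homogeneity, $I(\tau\nu,\nu)=\nu\ln n/V(u_0)\le(1-\varepsilon)\ln n$. Rounding $\tau\nu$ down to $u$ increases $I$ by at most $\int_0^1\ln(\nu/s)\,ds=1+\ln\nu$. Hence $\delta\ge n^{-1+\varepsilon^2-o(1)}$.

There are at most $(1+\ell|Y|)^\mu$ configurations. By the union bound, $1+\lfloor\mu\ln(1+\ell|Y|)/\delta\rfloor$ independent maps serve all of them with positive probability.

**Proof of claim (3).** A uniform string differs everywhere from a fixed $\omega$ with probability $(1-1/b)^P\ge e^{-P/(b-1)}\ge m^{-1+\varepsilon}$. So $\lceil m^{1-\varepsilon/2}\rceil$ independent strings all fail with probability at most $\exp(-m^{\varepsilon/2})$. This is below $b^{-P}$ for large $m$, and a union bound over $\omega$ proves the claim.

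**The set system.** Number the blocks of every group from 1 to $\ell$. The sets are the tuples
$$(x,j,w,\gamma)\in X\times[h]\times\Omega\times\Gamma .$$
The *window* of epoch $i$ is $\{s\ge1:i-W<s\le i\}$. An element is specified by a round $t$, a group $G$ for $t$, a value $\zeta\in\mathbb F^p$, a map $\psi\in\Psi$, and values $\omega_s\in[b]$ for $s$ in the window of the epoch containing $t$. Its requirement is $r$. It belongs to $(x,j,w,\gamma)$ exactly when:

- $w_s\ne\omega_s$ throughout the window, and
- $x$ is block number $\psi(j,\Lambda_t(x,\gamma,\zeta))$ of $G$.

There are at most $m^{1-\varepsilon/2+o(1)}$ sets and at most $T|X||\mathbb F|^pb^W|\Psi|\le n^{1-\varepsilon^2+o(1)}$ elements. For large $n$ these numbers are at most $m$ and $n$.

**The input.** Draw $z\in(\mathbb F^p)^T$ and $\omega\in[b]^P$ uniformly and independently. In round $t$ present, in a fixed order, all elements of that round that have $\zeta=z_t$ and whose window values agree with $\omega$.

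**Bounding the optimum.** Take $w\in\Omega$ that differs everywhere from $\omega$. Choose the sets $(x,j,w,E_x(z))$ for all $x$ and $j$. By (a), each presented element belongs to exactly one of them for each $j\in[h]$. Since $h=r+g$,
$$OPT_g\le h|X|.\tag{3.3}$$

**Bounding the online cost.** Fix the random bits of the algorithm, and let $A$ be the number of sets it chooses. Sets chosen before any request are counted in round 1.

Call a set *live* in an epoch if $w_s\ne\omega_s$ throughout that epoch's window. For a round $t$ and one of its groups $G$, consider the sets whose block is in $G$. Let $O_{t,G}$ count those that were chosen before round $t$ and are live in its epoch. Let $N_{t,G}$ count those chosen during round $t$.

Condition on $\omega$ and $z_1,\dots,z_{t-1}$. This fixes the sets counted by $O_{t,G}$ and leaves $z_t$ uniform. Suppose that $O_{t,G}\le\mu$. Associate with each such set $(x,j,w,\gamma)$ the pair consisting of $(j,\Lambda_t(x,\gamma,z_t))$ and the number of $x$ in $G$. By (b), these pairs form a configuration with probability at least $1-\mu^2/|\mathbb F|\ge1-\varepsilon$.

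In that event, claim (2) gives an element presented in this round for $G$ that the earlier sets cover fewer than $r$ times. The algorithm must then have $N_{t,G}\ge1$. Whether or not $O_{t,G}\le\mu$, it follows that
$$\mathbb E[O_{t,G}+\mu N_{t,G}]\ge(1-\varepsilon)\mu.\tag{3.4}$$

The choices made up to the end of epoch $i$ are independent of $\omega_{i+1},\dots,\omega_P$. So a set chosen in epoch $i$ is live in epoch $i+s$ with conditional probability at most $(1-1/b)^{\min\{s,W\}}$. The expected number of epochs from $i$ onward in which it is live is therefore at most
$$\sum_{s\ge0}(1-1/b)^s+P(1-1/b)^W\le b+1 .$$
Each epoch has $\mu$ rounds, and in each round the groups partition $X$. Thus
$$\mathbb E\sum_{t,G}O_{t,G}\le\mu(b+1)\,\mathbb E A,\qquad\sum_{t,G}N_{t,G}=A .$$

Sum (3.4) over the $T|X|/\ell=\nu P|X|$ pairs $(t,G)$. Using (3.2) and $(b-1)/(b+2)\ge1-\varepsilon$, we obtain
$$\mathbb EA\ge(1-\varepsilon)\frac{\nu P|X|}{b+2}\ge\big((1-\varepsilon)^4-o(1)\big)\,\kappa\ln m\cdot h|X| .$$

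This holds for every choice of the algorithm's random bits, so some fixed input forces this expected cost. The bound $\nu P|X|/(b+2)$ tends to infinity, so the additive constant is negligible. Comparing with (3.3), and letting $\varepsilon$ tend to 0 slowly enough, proves the theorem. $\square$

## 4 Conclusion

We have determined the best fractional ratio for online weighted set multi-cover with slack $k$, gap $1\le g<k$ and unrestricted requirements. We have also shown that the best randomized ratio is $(1+o(1))\kappa\ln m$ when $\ln m$ and $\ln n$ are polynomially related and the gap is at most polylogarithmic. In that range, with unrestricted requirements, the ratio is $O(\ln m)$ exactly when $g=\Omega(\ln n)$, and it is $(1+o(1))\ln m$ exactly when $g/\ln n\to\infty$.

The proof of Theorem 1 uses arbitrarily large requirements, and we do not know the exact fractional ratio for a positive gap and a given $R$. We also do not know whether deterministic algorithms can attain the constant $\kappa$ when $g=\Theta(\ln n)$.

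## References

1. Alon, B., Beimel, A., Lasri, O.: Simplified PIR and CDS protocols and improved linear secret-sharing schemes. Cryptology ePrint Archive (2024)
2. Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., Naor, J.: The online set cover problem. SIAM J. Comput. **39**(2), 361–370 (2009)
3. Alon, N., Azar, Y., Gutner, S.: Admission control to minimize rejections and online set cover with repetitions. arXiv:0803.2842 (2008)
4. Bansal, N., Buchbinder, N., Naor, J.: A primal-dual randomized algorithm for weighted paging. In: FOCS 2007, pp. 507–517 (2007)
5. Berman, P., DasGupta, B.: Approximating the online set multicover problems via randomized winnowing. Theor. Comput. Sci. **393**, 54–71 (2008)
6. Buchbinder, N., Naor, J.: The design of competitive online algorithms via a primal-dual approach. Found. Trends Theor. Comput. Sci. **3**(2–3), 93–263 (2009)
7. Chen, W., Li, F., Qi, K., Liu, M., Tang, M.: A primal-dual randomized algorithm for the online weighted set multi-cover problem. In: TAMC 2020. LNCS, vol. 12337, pp. 60–68 (2020)
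8. Doron-Arad, I., Naor, J.: A tight $\widetilde\Omega(\sqrt m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.12183 (2026)
9. Dvir, Z., Gopi, S.: 2-server PIR with subpolynomial communication. J. ACM **63**(4) (2016)
10. Feige, U.: A threshold of $\ln n$ for approximating set cover. J. ACM **45**(4), 634–652 (1998)
11. Ghasemi, F., Kopparty, S., Sudan, M.: Improved PIR schemes using matching vectors and derivatives. In: STOC 2025 (2025)
12. Grolmusz, V.: Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs. Combinatorica **20**(1), 71–86 (2000)
13. Kesselheim, T., Molinaro, M., Patton, K., Singla, S.: Online algorithms via minimax and posterior matching. arXiv:2608.01616 (2026)
14. Korman, S.: On the use of randomization in the online set cover problem. Master's thesis, Weizmann Institute of Science (2004)
15. Kuhnle, A., Li, X., Smith, J.D., Thai, M.T.: Online set multicover algorithms for dynamic D2D communications. J. Comb. Optim. **34**(4), 1237–1264 (2017)
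16. Levin, R.: An $\tilde\Omega(\log n\log m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.20610 (2026)
17. Lu, T., Xiao, H., Fang, Q.: Tight lower bounds for online vertex cover under vertex arrivals. arXiv:2608.09210 (2026)
18. Tang, Z.G., Zhang, Y.: A tight bound on online vertex cover under edge arrivals. arXiv:2608.04994 (2026)
19. Wang, B., Wang, R.: The complete mixability and convex minimization problems with monotone marginal densities. J. Multivariate Anal. **102**, 1344–1360 (2011)
20. Young, N.E.: The $k$-server dual and loose competitiveness for paging. Algorithmica **11**, 525–541 (1994)
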